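# Distributed Compressed Sensing with Exact Sums in Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse signal recovery by $P$ agents whose communication links change arbitrarily over time. Each iteration of distributed Iterative Hard Thresholding requires the sum of $P$ vectors of length $N$. If a link carries a constant number of values per time step, a static network computes this sum in $O(N+P)$ steps, whereas consensus in a time-varying network takes on the order of $NP^2$ steps. We give a randomized, leaderless algorithm with which every agent learns the exact sum in $\tilde O(N+P\sqrt N)$ steps, for all $N\ge P$. It applies to any unknown sequence of undirected graphs that is connected over bounded intervals and independent of the agents' random choices. For $N\ge P^2$, the bound is optimal up to logarithmic factors. We also show that scalars can be summed exactly in $\tilde O(P^{6/5})$ steps. We then use the vector algorithm to obtain the recovery guarantee of centralized hard thresholding in time-varying networks.

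## I. Introduction

Compressed sensing reconstructs a sparse vector in $\mathbb R^N$ from few linear measurements. When the measurements are divided among the agents of a network, the cost of reconstruction depends on how quickly the agents can combine their information.

Patterson, Eldar, and Keidar [1] reduced this task to summation. An iteration of Iterative Hard Thresholding (IHT) [2] needs only the sum of the agents' local gradients. In a static network, their algorithm DIHT computes this sum along a spanning tree and inherits the centralized recovery guarantee. In a time-varying network, their algorithm CB-DIHT approximates the sum by consensus. It is proved only to converge to a stationary point, and in their experiments it uses orders of magnitude more bandwidth than DIHT.

We ask whether this penalty is inherent in time-varying networks, and we show that for long vectors it is not. The table gives worst-case times for $P$ agents. It assumes bounded connectivity intervals and messages of logarithmic size, and it omits logarithmic factors.

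| Network | Method | Time steps |
|---|---|---|
| Static | Pipelined spanning tree | $N+P$ |
| Time-varying | Consensus, flooding, or network coding [3], [7], [8] | $NP^2$ |
| Time-varying, $N\ge P$ | Theorem 1 | $N+P\sqrt N$ |
| Time-varying, $N=1$ | Theorem 2 | $P^{6/5}$ |

The condition $N\ge P$ holds in compressed sensing whenever every agent has a measurement. In this range, the improvement over consensus is a factor of order $\min(P\sqrt N,P^2)$.

Our algorithm constructs no routes. It chooses random *landmark* agents and lets packets flow between them, from full buffers to empty ones. The main difficulty is to add the landmarks' partial sums. Merging one pair at a time is too slow, and simultaneous transfers compete for links and buffers. We show how to merge a constant fraction of the partial sums in about the time needed for one transfer.

### A. Related Work

Averaging in time-varying undirected networks takes $\tilde O(P^2)$ steps per coordinate [3], and quadratic time is necessary for a broad class of memoryless updates [4]. Acceleration is known for fixed graphs [5] and for slowly varying graphs [6].

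In distributed computing, Kuhn, Lynch, and Oshman [7] compute any function of $P$ short inputs in $O(P^2)$ steps by all-to-all dissemination. Network coding improves this only by logarithmic factors when messages have logarithmic size [8]. Faster algorithms are known if the graph sequence is given in advance or the inputs are already well mixed [9], or if the graphs mix rapidly [10].

The closest result is due to Augustine et al. [11]. For graph sequences independent of the algorithm's choices, they give a *centralized* dissemination algorithm that takes $\tilde O(P^{3/2})$ steps, and they leave open the existence of a subquadratic distributed one. At $N=P$, Theorem 1 attains their bound distributedly, for the more general problem of vector summation. Our algorithm uses coding, whereas theirs only forwards items.

Several of our tools have earlier sources:

- Moving erasure-coded packets down stacks comes from the Slide protocol [12]; see also the local balancing method of [13].
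- The offer-and-accept rule generalizes a rule in [3].
- Randomly chosen intermediate destinations appear in the offline schedules of [9]. Ahmadi et al. [14] reach such destinations by random walks.
- The tree traversal in Lemma 1 is the one behind Sekanina's theorem [15].

### B. Outline

Section II defines the model. Section III presents the summation algorithms, and Section IV applies them to sparse recovery. Section V discusses the scope of the results, and Section VI concludes. Three lemmas are proved in the appendices.

## II. Problem Formulation

There are $P\ge2$ agents, numbered $1,\dots,P$. Agent $p$ knows a matrix $A_p$ and measurements $b_p=A_px^*+e_p$, where $x^*\in\mathbb R^N$ is $K$-sparse. Stacking these gives $b=Ax^*+e$. Every agent must estimate $x^*$.

Time is discrete and is divided into consecutive *windows* of $B$ steps. The *window graph* is the union of the communication graphs in a window.

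**Assumption 1.** The network satisfies the following conditions.

(a) All links are bidirectional, and every window graph is connected.

(b) The graph sequence is independent of the agents' random choices.

(c) Each agent knows $P$, $B$, and its own current links.

No link is required to appear more than once. For bidirectional links, the connectivity assumption of [1] implies (a). By (b), we may regard the graph sequence as fixed.

*Message Model:* Let $\beta\in(0,1/2)$ be the permitted failure probability, and set
$$\lambda=\lceil C_0\log(NPB/\beta)\rceil .$$
Values belong to a prime field $\mathbb F$ with $|\mathbb F|\ge(NPB/\beta)^{C_1}$. Here $C_0$ and $C_1$ are sufficiently large absolute constants. A *word* is one field element. Each time step consists of three exchanges, and each exchange carries $O(1)$ words in each direction on each link.

"With high probability" means with failure probability at most $\mathrm{poly}(N,P,B,\lambda)\,2^{-\Omega(\lambda)}$. For large $C_0$, all such failure probabilities below total at most $\beta$.

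*Summation Problem:* Each agent $p$ starts with $z_p\in\mathbb F^N$, and all agents must learn $\sum_p z_p$. Integer sums are recovered exactly if their entries have magnitude less than $|\mathbb F|/2$.

We use two standard operations. In a *flood*, every agent repeatedly forwards the smallest message it has seen. The smallest message reaches a new agent in each window, so everyone has it after $P$ windows.

A *coded packet* of $z\in\mathbb F^N$ is a pair $(\alpha,\sum_j z_j\alpha^{j-1})$. The agents draw the points $\alpha$ from disjoint ranges and never reuse them. Any $N$ coded packets of $z$ therefore determine $z$.

## III. Exact Summation in Time-Varying Networks

Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge P$. There is a distributed algorithm that, with probability at least $1-\beta$, solves the summation problem in*
$$O\big(B\lambda^4(N+P\sqrt N)\big)$$
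*time steps.*

The algorithm has three stages. It aggregates the inputs at landmarks, merges the landmarks' partial sums, and disseminates the result. We first describe two tools common to all three stages.

### A. Landmarks

Let $I$ be the largest nonnegative integer with $2^I\le\min(\sqrt N,P/\lambda)$, or let $I=0$ if there is none. Let $S_0$ be the set of all agents. For $1\le i\le I$, each member of $S_{i-1}$ joins $S_i$ independently with probability $1/2$. Put
$$\ell_i=3\lambda2^i,\qquad L_0=4\max(P/\sqrt N,\lambda).$$

For the analysis only, fix a rooted spanning tree of each window graph. Its depth-first *tour* is a closed walk that traverses each tree edge once in each direction. Give each agent one *station* on the tour: its first visit if its depth is even, and its last visit if its depth is odd. The stations of $S_i$ divide the tour into arc-disjoint walks, called *$i$-segments*.

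**Lemma 1.** *With high probability, the following hold for all $0\le i\le I$, throughout any execution of $\mathrm{poly}(N,P,B,\lambda)$ windows.*

*(a) $1\le|S_i|\le2P/2^i$. In particular, $|S_I|\le L_0$.*

*(b) Every $i$-segment has fewer than $\lambda2^i$ interior stations and has length at most $\ell_i$.*

*(c) For $i\ge1$, every $i$-segment has fewer than $\lambda$ interior stations belonging to $S_{i-1}$.*

The proof is in Appendix A. We condition on these properties from now on.

### B. Balancers

A *balancer* has an integer width $w$, a length parameter $\ell$, and capacity $H=12w\ell$. Each agent $p$ keeps a stack of packets, called its *pile*. The size $h_p$ of the pile is its *height*.

In each step, some of the arcs present are *open*. All are open unless we say otherwise. The three exchanges are as follows, with ties broken by agent number.

1. For every open arc $(p,q)$, agent $q$ sends $h_q$ to $p$.
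2. Agent $p$ considers the open arcs $(p,q)$ with $h_q\le h_p-4w$ and selects the $w$ lowest such neighbors, or all of them if there are fewer. It offers each a different one of its top $w$ packets, together with $h_p$.
3. Each agent accepts the $w$ offers from the highest senders, or all offers if there are fewer. Accepted packets leave the senders' piles and are then placed on top of the receivers' piles.

Between steps, an agent may remove packets, or it may *fill* its pile by adding packets up to height $H$. Heights are measured at the start of a step, after these operations. They never exceed $H$.

Number the positions in a pile from the bottom. A packet that moves from $p$ to $q$ descends by at least
$$h_p-h_q-2w\ \ge\ (h_p-h_q)/2 \tag{1}$$
positions, and no packet ever rises. Hence, in any set of windows,
$$\text{total descent}\ \le\ H\cdot(\text{number of distinct packets that move}). \tag{2}$$

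Call a window *regular* if, between any two consecutive steps in it, each height falls by at most the number of packets the agent sent and rises by at most the number it received. This condition holds at an agent that removes every packet it receives. It also holds at an agent that keeps its pile full for as long as its supply lasts.

**Lemma 2.** *Condition on the state at the start of a window. Suppose that the window graph contains $j\le w$ arc-disjoint walks of length at most $\ell$, each leading from an agent of height $H$ to an agent of height $0$. Suppose that each arc is open with probability at least $\rho$ whenever it is present.*

*Then there is a random variable $Z\in[0,jH/2]$ with $\mathbb EZ\ge\rho jH/4$ such that, if the window is regular, its total descent is at least $Z$. If all arcs are open, then $Z\ge jH/4$.*

The proof is in Appendix B.

### C. Aggregation at the Landmarks

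**Proposition 1.** *With high probability, after $O(\lambda^4(N+P\sqrt N))$ windows, the agents of $S_I$ hold vectors whose sum is $\sum_pz_p$.*

*Proof:* For $i=1,\dots,I$, we transfer the vectors held by $S_{i-1}$ to $S_i$. Each agent of $S_{i-1}\setminus S_i$ turns its vector into $N$ packets of the form (coordinate, value). Every agent outside $S_i$ keeps its undelivered packets in a *reservoir*.

In a *run*, a balancer with $\ell=\ell_i$ starts with empty piles. Agents outside $S_i$ fill their piles from their reservoirs as far as possible. Agents of $S_i$ remove every packet they receive and add its value to the corresponding coordinate of their own vector. At the end of the run, the piles are returned to the reservoirs. No value is copied or lost.

*Step 1: Delivering most packets.* Let $w_i$ be the power of two in $[4P/2^i,8P/2^i)$, and put
$$U=\lambda N+192\lambda P\ell_i .$$
Perform runs of widths $w=w_i,w_i/2,\dots,1$, each lasting $17U$ windows.

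A run of width $w$ increases an agent's reservoir by at most $12w\ell_i$. The total increase is therefore at most $24w_i\ell_i$. By Lemma 1, the reservoirs on any one $i$-segment always contain at most
$$\lambda N+\lambda2^i\cdot24w_i\ell_i\le U$$
packets.

We claim that at most $4wU$ packets are undelivered before the run of width $w$. This holds initially because $|S_{i-1}|\le w_i$.

Let $F$ be the set of agents whose reservoirs are nonempty at the end of the run, before the piles are returned. These agents had height $H$ throughout the run, and every window was regular. If $F$ meets $w$ segments in a window, then following these segments forward gives $w$ arc-disjoint walks from $F$ to $S_i$. If this happened in every window, Lemma 2 would give total descent at least $17UwH/4>4wUH$, contradicting (2).

Thus, in some window, $F$ meets fewer than $w$ segments. The number of undelivered packets after the run is consequently at most
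$$(w-1)U+12Pw\ell_i\le2wU.$$
This proves the claim. After the run with $w=1$, at most $D=12P\ell_i$ packets remain.

*Step 2: Delivering the rest.* For $d=4,8,16,\dots$, perform $\lambda$ runs of width one, each lasting $16D+1$ windows. Before each run, an agent with $r$ real packets adds $(d-1)r$ dummy packets and shuffles its reservoir uniformly. Dummies are discarded after the run.

Suppose that at most $4D/d$ real packets remain, as is true for $d=4$. There are then at most $4D$ packets in all. By Lemma 2 and (2), every reservoir empties during the run, so at most $PH=D$ packets are undelivered.

The moves depend only on heights and not on packet contents. Each undelivered packet is therefore real with probability $1/d$. By Markov's inequality, a run leaves at most $2D/d$ real packets with probability at least $1/2$. After $\lambda$ runs, this bound holds with high probability, and it is the hypothesis for the next value of $d$. We stop after the first $d>2D$, at which point no real packet remains.

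Each level takes $O(\lambda U+\lambda^2D)$ windows. Since $I\le\lambda$ and $\ell_i\le3\lambda\sqrt N$, the stated bound follows. ∎

### D. Merging the Partial Sums

We describe this stage for any commutative, associative operation $\oplus$ on a set of vectors in $\mathbb F^N$. Initially, at most $k_0$ agents, called *holders*, have one vector each. In this subsection, the *landmarks* are the members of $S_I$ together with the initial holders. There are at most $L=L_0+k_0$ of them.

The stage consists of $\lambda$ rounds. At the start of a round, the holders announce their agent numbers by successive floods. Let $k$ be the number of holders. If $k=1$, the stage is complete. Otherwise, each vector takes its holder's number as its *name*.

The agents run $J=2\lceil\log_2(P+1)\rceil$ balancers, each with $w=k$ and $\ell=\ell_I$. There is one balancer for each bit position and each bit value. A vector *belongs* to a balancer if its name has that value in that position. For any two distinct vectors, the first belongs to some balancer to which the second does not.

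In each step, the receiving end of every arc opens it to one uniformly random balancer. Each link thus carries $O(1)$ words, and Lemma 2 applies with $\rho=1/J$. Set
$$Q=64(LN+96JP\ell_I).$$

A vector is *active* until it is *matched* or *stopped* by the rules below. At the start of a round, all piles are empty, and only the holder of a vector is regarded as knowing it.

---

**Algorithm 1: One merging round**

*In every time step:*

1. Before the exchanges, each landmark that knows an active vector selects the one with the smallest name. It fills its pile with new coded packets of this vector in every balancer to which the vector belongs. Each new packet carries the name and its creation time, and is *marked* independently with probability $1/Q$.
2. After the exchanges, each landmark removes from its piles the packets of vectors it does not know. Once it has collected $N$ packets of a vector, it knows that vector and removes no more of them.

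*After every epoch of $P$ windows, pause the balancers and make the following announcements, using one flood for each:*

3. While some landmark knows two unmatched vectors, announce one such landmark and pair. The two vectors become *matched*, and all their packets are deleted.
4. While some active vector has had a marked packet created, announce its first marked packet. The vector becomes *stopped*, and all its later packets are deleted from the piles.

*End the round after the balancers have run for $64J(Q+2kP)+2kP$ windows, rounded up to whole epochs.*

---

In rule 4, packets are ordered by creation time and then by evaluation point.

At the end of the round, each matched pair is assigned to the landmark announced with it. Unmatched vectors remain with their holders. Each agent combines the vectors assigned to it, and all other copies are forgotten. The round therefore preserves the $\oplus$-combination of all vectors.

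The marks impose a quota on each vector. Without them, a few vectors could fill the piles one after another, and the deletions in rule 3 could waste most of the transmitted packets.

**Proposition 2.** *With high probability, a single landmark holds the combination of all the vectors after*
$$O\big(\lambda^4(N+P\sqrt N)+\lambda^2k_0(N+P)\big)$$
*windows.*

*Proof:* We show that a round produces at least $k/8$ matched pairs with probability at least $3/4$.

Draw an infinite sequence of marks for each vector $c$ in advance, and let $X_c$ be the index of its first mark. Then $X_c$ is geometric with mean $Q$. Call the first $X_c$ packets of $c$ *legitimate*.

*Step 1: Windows in which packets must move.* Call a window *ready* if, at its start, at least $k/2$ vectors are active and no landmark knows two unmatched vectors. In a ready window, at least two vectors are unmatched. For $k=2$, this is because vectors are matched in pairs.

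Let $c$ be active in a ready window. Its holder knows $c$, while the holder of another unmatched vector does not. Hence there are consecutive landmarks $u,v$ on the tour such that $u$ knows $c$ and $v$ does not. The walk between them has length at most $\ell_I$.

The landmark $v$ knows at most one unmatched vector $c'$. Choose a balancer to which $c$ belongs and $c'$, if it exists, does not. In this balancer, $u$ has height $H$ by rule 1, and $v$ has height $0$ by rules 2 and 3.

Different active vectors give different starting landmarks $u$. We thus obtain between $k/2$ and $k$ arc-disjoint walks, each assigned to one balancer. For a ready window $\tau$, let $Z_\tau$ be the sum over the balancers of the variables from Lemma 2. For other windows, let $Z_\tau=0$. Then
$$0\le Z_\tau\le\frac{kH}2,\qquad \mathbb E[Z_\tau\mid\text{past}]\ge\frac{kH}{8J}\,\mathbf 1\{\tau\text{ is ready}\}. \tag{3}$$

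*Step 2: There are few ready windows.* Call an epoch *quiet* if no announcement follows it. There are at most $2k$ announcements, so at most $2kP$ windows lie outside quiet epochs. Throughout a quiet epoch, every packet in a pile is legitimate, and no landmark knows two unmatched vectors.

There are at most $kP$ windows in which a landmark learns a vector. Every other window is regular. Indeed, in such a window each pile is either kept full, or is never filled and loses through rule 2 only packets that have just arrived.

Apply (2) to the regular windows of quiet epochs, and apply the first bound in (3) to the remaining windows. This gives
$$\sum_\tau Z_\tau\le H\sum_cX_c+3kP\cdot\frac{kH}2 .$$
Taking expectations, the expected number of ready windows is at most $8J(Q+2kP)$. With probability at least $7/8$,
$$\text{fewer than }64J(Q+2kP)\text{ windows are ready.} \tag{4}$$

*Step 3: Few vectors are stopped but unmatched.* Call $c$ *short* if $X_c\le Q/64$. Each vector is short with probability at most $1/64$. With probability at least $7/8$, at most $k/8$ vectors are short.

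The landmarks collect at most $LN$ packets of any vector. Legitimate packets of an unmatched vector are never deleted. A stopped, unmatched vector that is not short therefore has more than
$$Q/64-LN=96JP\ell_I$$
packets in the piles. All piles together hold at most $JPH=12JPk\ell_I$ packets. At any time, there are consequently fewer than $k/8$ such vectors.

*Step 4: Conclusion.* With probability at least $3/4$, (4) holds and at most $k/8$ vectors are short. Suppose that the round nevertheless produces fewer than $k/8$ pairs. Then fewer than $k/4$ vectors are matched, so by Step 3 at least $k/2$ vectors are active at all times. Every window of every quiet epoch is then ready. Given the length of the round, this contradicts (4).

Each round thus reduces the number of holders to at most $7k/8$ with conditional probability at least $3/4$. With high probability, $\lambda$ rounds leave one holder. Including its floods, a round takes $O(J(Q+kP))$ windows. Substituting the bounds on $J$, $L$, and $\ell_I$ completes the proof. ∎

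### E. Dissemination

**Proposition 3.** *If one agent of $S_I$ knows $z\in\mathbb F^N$, then all agents can learn $z$ in $O(\lambda^3(N+P\sqrt N))$ windows.*

*Proof:* We first inform $S_I$, using one balancer with $w=1$ and $\ell=\ell_I$. Informed members of $S_I$ fill their piles with coded packets of $z$. Each uninformed member removes packets until it has $N$ of them and becomes informed.

At most $L_0N+PH$ packets are created. All but at most $P$ windows are regular. While some member of $S_I$ is uninformed, some $I$-segment leads from height $H$ to height $0$. By Lemma 2 and (2), it suffices to run for more than $4(L_0N+PH)+P$ windows.

Now suppose that $S_i$ is informed. To inform $S_{i-1}$, run fresh balancers with $\ell=\ell_i$ and widths $w=w_i,w_i/2,\dots,1$. Each runs for $8\lambda N+48P\ell_i+P+1$ windows. Members of $S_i$ fill their piles, and uninformed members of $S_{i-1}$ collect packets as before.

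We claim that at most $2w\lambda$ members of $S_{i-1}$ are uninformed before the run of width $w$. This holds for $w=w_i$. Under this hypothesis, the run creates at most $w(2\lambda N+12P\ell_i)$ packets.

If more than $(w-1)\lambda$ members remained uninformed at the end, then by Lemma 1(c) they would meet at least $w$ segments in every window. Each regular window would then have descent at least $wH/4$, contradicting (2). At most $(w-1)\lambda$ members therefore remain uninformed. This proves the claim, and the last run informs all of $S_{i-1}$.

Applying this for $i=I,\dots,1$ informs all agents within the stated time. ∎

*Proof of Theorem 1:* Apply Propositions 1, 2, and 3 in order. In Proposition 2, the operation is addition, the holders are the agents of $S_I$, and $k_0=L_0$. Since $P\le N$,
$$k_0(N+P)\le2L_0N=O(P\sqrt N+\lambda N).$$
The three stages therefore take $O(\lambda^4(N+P\sqrt N))$ windows. ∎

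### F. Summation of Scalars

For $N<P$, padding the inputs gives time $\tilde O(BP^{3/2})$. For scalars, we can do better by combining the merging stage with random walks.

**Theorem 2.** *Under Assumption 1, the summation problem with $N=1$ can be solved, with probability at least $1-\beta$, in $O(B^2\lambda^5P^{6/5})$ time steps.*

Let $R<P/2$ be a positive integer, and let $d_p$ be the degree of agent $p$ in the current step. Call $p$ *busy* if $d_p>R$, and *exposed* if it is busy or has a busy neighbor. Consider a walk that is killed when it is at an exposed agent. Otherwise, it moves from $p$ to each neighbor $q$ with probability $1/(2\max(d_p,d_q))$, and it stays at $p$ with the remaining probability.

**Lemma 3.** *From any agent and any window boundary, with probability at least $1/2$, the walk is killed or visits at least $R/8$ distinct agents within $O(\lambda BR^2)$ windows.*

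The proof is in Appendix C.

*Proof of Theorem 2:* Take $R=\lceil P^{3/5}\rceil$. If $R\ge P/2$ or $R<8\lambda$, then $P=O(\lambda^{5/3})$, and it suffices to flood each input separately.

Otherwise, each agent becomes a *sink* independently with probability $8\lambda/R$. With high probability, there are at most $\kappa=\lceil16\lambda P/R\rceil$ sinks, and in every step each busy agent has a sink neighbor.

In each step, neighbors first exchange their degrees and sink indicators. In the second exchange, an exposed agent that is not busy hands its value to a busy neighbor, and an unexposed agent moves its value according to the walk. In the third exchange, each busy agent hands its value to a sink neighbor. Received values are added immediately, and sinks never send theirs.

Each input follows the walk until it reaches a sink or the walk is killed. In the latter case it also reaches a sink. The walk itself is independent of the set of sinks, and any $R/8$ agents include a sink except with probability $e^{-\lambda}$. Applying Lemma 3 in $\lambda$ successive intervals shows that, with high probability, the sinks hold the entire sum after $O(\lambda^2BR^2)$ windows.

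It remains to collect at most $\kappa$ pairs of the form (sink number, value). Each agent becomes a holder independently with probability $\min(1,\lambda\sqrt\kappa/P)$. With high probability, there are at most $2\lambda\sqrt\kappa$ holders.

Perform the following $\lambda$ times. Allocate $2\kappa$ slots of $\lceil P/\sqrt\kappa\rceil$ windows each, and let each sink flood its pair during one uniformly random slot. With high probability, every sink is alone in some slot. Its pair then reaches at least $P/\sqrt\kappa$ agents, which include a holder with high probability.

Each holder encodes the set of pairs it has heard as a vector of length $2\kappa$. Apply Proposition 2 with set union as the operation and with the sets $S_i$ chosen for this length. One agent learns all the pairs, adds their values, and floods the answer.

The total number of windows is $O(\lambda^2BR^2+\lambda^4P\sqrt\kappa)=O(B\lambda^5P^{6/5})$. ∎

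## IV. Distributed Algorithm for Sparse Recovery

### A. Hard Thresholding with Exact Sums

Let $\mathcal T_K$ retain the $K$ entries of largest magnitude, breaking ties by index. Suppose that the agents know $K$, a bound $\Gamma\ge\|x^*\|_2+\|e\|_2$, and a target accuracy $\varepsilon\in(0,\Gamma]$. Put $\eta=\varepsilon/(3P\sqrt K)$, and require in addition that $|\mathbb F|>56P\sqrt K\,\Gamma/\varepsilon$.

Starting from $x^{(0)}=0$, agent $p$ computes the integer vector
$$z_p^{(n)}=\operatorname{round}\big(\eta^{-1}A_p^{\mathsf T}(b_p-A_px^{(n)})\big).$$
The agents sum these vectors using Theorem 1, and each sets
$$x^{(n+1)}=\mathcal T_K\Big(x^{(n)}+\eta\sum_pz_p^{(n)}\Big). \tag{5}$$

### B. Algorithm Analysis

**Theorem 3.** *Let Assumption 1 hold, let $N\ge P$, and let $A$ have restricted isometry constant $\delta_{3K}\le1/4$. With probability at least $1-n\beta$, after $O(nB\lambda^4(N+P\sqrt N))$ time steps all agents hold the same vector $x^{(n)}$, and*
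$$\|x^{(n)}-x^*\|_2\le2^{-n}\|x^*\|_2+5\|e\|_2+\varepsilon .$$

*Proof:* Condition on the success of all $n$ summations, and proceed by induction. The bound at iteration $j$ gives $\|x^{(j)}-x^*\|_2\le6\Gamma$. Each entry of $A^{\mathsf T}(b-Ax^{(j)})$ then has magnitude at most $9\Gamma$. The entries of $\sum_pz_p^{(j)}$ have magnitude at most $28P\sqrt K\,\Gamma/\varepsilon$, so they are recovered from their residues.

We now follow the standard analysis of IHT [2]. Let $u$ be the vector thresholded in (5) to obtain $x^{(j+1)}$, and let $S$ be the union of the supports of $x^{(j+1)}$ and $x^*$. Since $x^{(j+1)}$ is a best $K$-sparse approximation to $u$,
$$\|x^{(j+1)}-x^*\|_2\le2\|(u-x^*)_S\|_2 .$$
Moreover,
$$u-x^*=(\mathrm{Id}-A^{\mathsf T}A)(x^{(j)}-x^*)+A^{\mathsf T}e+r,\qquad\|r\|_\infty\le P\eta/2 .$$
The restricted isometry property yields
$$\|x^{(j+1)}-x^*\|_2\le\tfrac12\|x^{(j)}-x^*\|_2+\sqrt5\,\|e\|_2+\sqrt{2K}\,P\eta .$$
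Since $\sqrt5\le5/2$ and $\sqrt{2K}P\eta\le\varepsilon/2$, the induction is complete. ∎

## V. Discussion of Optimality and Assumptions

Consider a path whose links appear once per window. Information needs $\Omega(P)$ windows to travel from one end to the other, and an end agent needs $\Omega(N)$ windows to receive $N$ field elements. Summation therefore requires $\Omega(N+P)$ windows. Theorem 1 matches this bound up to a factor $O(\lambda^4)$ when $N\ge P^2$. We do not know whether the term $P\sqrt N$ or the exponent $6/5$ is necessary.

If each window contains $O(P)$ link occurrences, the algorithm transmits $\tilde O(P(N+P\sqrt N))$ words in total. For $N\ge P^2$, this is the bandwidth of a static spanning tree, up to logarithmic factors.

Assumption 1 permits links that never recur, but it is stronger than the model of [1] in other respects. We need bidirectional links, three exchanges per step, and knowledge of $P$ and $B$. We also need the topology to be independent of the choice of landmarks. No agent is distinguished in advance, but we have not analyzed agent failures. Finally, the constants and logarithmic factors are large, and the results are asymptotic; we report no simulations.

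## VI. Conclusion

We have shown that a time-varying network can sum $N$-vectors exactly in $\tilde O(N+P\sqrt N)$ windows when $N\ge P$. Distributed IHT therefore retains its centralized recovery guarantee under changing topologies. For $N\ge P^2$, its running time is within logarithmic factors of the worst-case time in a static network. The summation algorithm does not use sparsity, so it applies equally to other methods whose global operation is a sum of local gradients. The main open question is whether $\tilde O(N+P)$ windows suffice for all $N$.

## Appendix A: Proof of Lemma 1

Along a tour, arcs from odd depth to even depth alternate with arcs from even depth to odd depth. An arc of the first kind either descends and ends at a first visit, or ascends and starts at a last visit. In both cases it has a station at one end. Consecutive stations are therefore at most three arcs apart. This settles the case $i=0$.

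For $i\ge1$, the expected size of $S_i$ is $P/2^i\ge\lambda$, so (a) follows from the Chernoff bound and the definition of $I$.

By Assumption 1(b), the tours are independent of the sets $S_i$. A given run of $\lambda2^i$ consecutive stations avoids $S_i$ with probability at most $e^{-\lambda}$. Conditional on $S_{i-1}$, a given run of $\lambda$ consecutive stations of $S_{i-1}$ avoids $S_i$ with probability $2^{-\lambda}$. A union bound over runs, levels, and windows gives (b) and (c). ∎

## Appendix B: Proof of Lemma 2

Let $h^0$ denote the heights at the start of the window. For $\theta\in(0,H)$, call an arc $(p,q)$ *$\theta$-steep* if $h^0_p\ge\theta+3w$ and $h^0_q\le\theta-3w$.

On each walk, the intervals $[h_q^0,h_p^0]$ of the descending arcs cover $[0,H]$. Trimming $3w$ from both ends of each interval removes total length at most $6w\ell=H/2$. Each walk therefore has a $\theta$-steep arc for a set of $\theta$ of measure at least $H/2$.

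Let $n(\theta)$ be the number of walks having a $\theta$-steep arc that is open at some step of the window, and define
$$Z=\tfrac12\int_0^Hn(\theta)\,d\theta .$$
The stated bounds on $Z$ and $\mathbb EZ$ follow.

Say that a move from $p$ to $q$ *crosses* $\theta$ if $h_q<\theta<h_p$ at that step. By (1), it suffices to show that at least $n(\theta)$ moves cross $\theta$ in a regular window. Since $n(\theta)\le w$, it is enough to find $w$ such moves, or one for each walk counted by $n(\theta)$.

*Case 1: The tail $p$ of some $\theta$-steep arc falls below $\theta+2w$.* Let $t_1$ be the first step at which this happens, and let $t_0<t_1$ be the last earlier step with $h_p\ge\theta+3w$. By regularity, $p$ sends more than $w$ packets in steps $t_0,\dots,t_1-1$.

A height falls by at most $w$ per step, so $h_p\in[\theta+2w,\theta+4w)$ in all these steps. Every receiver has height at most $h_p-4w<\theta$. All these moves thus cross $\theta$. The case in which the head of a steep arc rises above $\theta-2w$ is symmetric.

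*Case 2: Every $\theta$-steep arc $(p,q)$ satisfies $h_p\ge\theta+2w$ and $h_q\le\theta-2w$ throughout the window.* If every such arc carries a packet whenever it is open, then arc-disjointness gives $n(\theta)$ crossing moves.

Otherwise, consider a step in which a steep arc $(p,q)$ is open and unused. If an agent below $\theta$ refuses an offer from $p$, it accepts $w$ offers from agents at least as high as $p$, and these moves cross $\theta$. If no such refusal occurs, then $p$ made no offer to $q$. It must instead have made $w$ offers to agents no higher than $q$. All of these offers were accepted, and the moves cross $\theta$. ∎

## Appendix C: Proof of Lemma 3

We use a Nash-type estimate. One step multiplies the distribution of the walk by a diagonal projection, which removes the exposed agents, and then by a symmetric stochastic matrix $W$ with $0\preceq W\preceq\mathrm{Id}$.

For either matrix $M$ and any vector $g$,
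$$\|g\|_2^2-\|Mg\|_2^2\ \ge\ g^{\mathsf T}(\mathrm{Id}-M)g\ \ge\ \|g-Mg\|_2^2 . \tag{6}$$
For $M=W$, the middle expression equals $\sum_{\{p,q\}}W_{pq}(g_p-g_q)^2$.

Let $f\ge0$ have total mass at most one, and suppose that $a=\|f\|_2^2\ge1/R$. Apply the $2B$ matrices of a window to $f$, in forward or reverse order. Let $\Delta$ be the resulting decrease in squared norm. We claim that
$$\Delta\ge\frac{a^2}{484BR}. \tag{7}$$

Let $\sigma_p$ be the largest deviation of coordinate $p$ from $f_p$ during these multiplications. By (6) and the Cauchy–Schwarz inequality, $\sum_p\sigma_p^2\le2B\Delta$.

The set $V=\{p:f_p>a/2\}$ has fewer than $2R<P$ members. If a member $p$ is exposed during the window, its coordinate is set to zero. Then $\sigma_p\ge a/2$, and (7) follows. Suppose therefore that no member of $V$ is exposed.

Choose $v_0$ with $f_{v_0}\ge a$. Let $v_0,\dots,v_r$ be a shortest path in the window graph from $v_0$ to the complement of $V$. Then $r+1\le3R$. All neighbors of $v_0,\dots,v_{r-2}$ lie in $V$, and any agent is adjacent to at most three vertices of a shortest path. The degrees of $v_0,\dots,v_{r-2}$ in the window graph thus total at most $6R$.

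For each edge of the path, select a step in which it is present, and take its weight $W_{pq}$ in that step. The reciprocal weights of all but the last two edges total at most $24R$. Each of the last two has an unexposed endpoint, so its reciprocal weight is at most $2R$.

Summing differences along the path and applying the Cauchy–Schwarz inequality gives
$$\frac a2\le\sqrt{28R\Delta}+2\sum_{i=0}^r\sigma_{v_i}\le\sqrt{28R\Delta}+2\sqrt{6BR\Delta}\le11\sqrt{BR\Delta}.$$
This proves (7).

By (7), the quantity $1/a$ increases by at least $1/(484BR)$ per window while $a\ge1/R$. Starting from a point mass, the squared norm after $s$ windows is therefore at most
$$a_s=\frac1R+\frac{484BR}{s+1}.$$
This bounds both the rows and the columns of any $s$-window transition matrix. Splitting such a matrix into two factors shows that each of its entries is at most $a_{\lfloor s/2\rfloor}$.

Observe the walk at $T$ consecutive window boundaries. Let $Y$ count the ordered pairs of observations, including equal ones, at which the walk is alive and at the same agent. Then
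$$\mathbb EY\le2T\sum_{s<T}a_{\lfloor s/2\rfloor}\le\frac{2T^2}R+O(TBR\log T)\le\frac{4T^2}R$$
for $T=C\lambda BR^2$ with a sufficiently large constant $C$.

With probability at least $1/2$, we have $Y\le8T^2/R$. In that event, if the walk survives, the Cauchy–Schwarz inequality shows that it visits at least $T^2/Y\ge R/8$ distinct agents. ∎
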